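# Limits to robustness of stochastic dominance efficient portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large a perturbation of the distribution of returns an efficient portfolio can withstand. Let the returns of $N$ assets be bounded and, given arbitrary common factors, independent with bounded densities. We prove that a long-only portfolio $\tau$ with $k\ge1$ degrees of freedom becomes dominated at the first order after a contamination of size $N^{O(1)}e^{-cD}$. Here $D=\sum_n\min\{1,k^2\tau_n^2\}$, and the constants depend only on the two bounds. A single crash scenario suffices for second order dominance. Unless the density bound is small, the exponent is of the right order for every portfolio in the relative interior of the feasible set. We find its exact constant for such portfolios when all weights are $o(1/k)$ and $D/\log N\to\infty$. As a consequence, certifying efficiency requires $N^{-O(1)}e^{\Omega(D)}$ observations. For discrete distributions without redundant assets, we bound the tolerated change of scenario probabilities by the range of marginal utility. This bound is attained for every even $N$.

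**Keywords** Contamination technique · Breakdown point · Stochastic dominance · Robust portfolio efficiency · Idiosyncratic risk · Borsuk–Ulam theorem

## 1 Introduction

Our subject is the family of all risk constrained portfolio problems

$$\min_{\lambda\in\Lambda}F_0(\lambda,P)\quad\text{subject to}\quad F_j(\lambda,P)\le0,\quad j=1,\dots,J,\tag{1}$$

in which

- $P$ is the distribution of the vector $\varrho$ of returns of $N$ assets,
- $\Lambda$ is a convex subset of the simplex $\Lambda_0=\{\lambda\ge0:\mathbf 1'\lambda=1\}$,
- passing to a portfolio that dominates at the first order decreases $F_0$ and increases no $F_j$.

Portfolio $\lambda$ *dominates* $\tau$ at the first order (FSD) if $P(\varrho'\lambda\le y)\le P(\varrho'\tau\le y)$ for all $y$. It dominates at the second order (SSD) if $E(y-\varrho'\lambda)^+\le E(y-\varrho'\tau)^+$ for all $y$. In both cases the inequality must be strict for some $y$. A portfolio is *efficient* if no $\lambda\in\Lambda$ dominates it.

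The family (1) includes minimization of the expected loss under VaR, CVaR, shortfall probability and dominance constraints. An FSD inefficient portfolio is also SSD inefficient, and it solves none of these problems, however the risk limits are chosen.

Efficient sets were characterized by Dybvig and Ross (1982). Tests for a given discrete distribution are due to Post (2003), Kuosmanen (2004), and Kopa and Post (2015), among others. Kopa (2010) measured stability of the classification under changes of the scenarios. Dupačová and Kopa (2012) defined $\epsilon$-SSD efficiency, which allows changes of their probabilities, and directional efficiency, which allows an additional scenario of sufficiently small probability. Dupačová and Kopa (2014) continued with FSD. Robustness of the dominance relation itself is a different question; see Dentcheva and Ruszczyński (2010) and Xu (2024).

These works provide programs and sufficient conditions for checking robustness on given data. They leave open how much robustness is possible, and for which portfolios. We answer this for the following class.

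**Definition 1** For $\kappa>1$, the class $\mathcal P_\kappa$ consists of the distributions on $[0,1]^N$ for which there is a random element $Z$ such that, given $Z$, the returns $\varrho_1,\dots,\varrho_N$ are independent and have densities bounded by $\kappa$.

The interval $[0,1]$ only fixes the scale. The factor $Z$ may have any dimension and may act on the returns in any way. Bounded densities play a similar role in smoothed analysis, cf. Beier and Vöcking (2006).

For $\tau\in\Lambda$, let $L$ be the linear space of all $v$ with $\tau\pm hv\in\Lambda$ for some $h>0$. We assume throughout that $k=\dim L\ge1$. If $\Lambda=\Lambda_0$, then $k+1$ is the number of assets held. Put

$$D_x(\tau)=\sum_{n=1}^N\min\{1,x^2\tau_n^2\},\qquad D=D_k(\tau).\tag{2}$$

Since $\min\{1,x^2\}\le x$ for $x\ge0$, we have $D\le k$.

The *breakdown point* of FSD efficiency at $P$ is the infimum of those $t\in[0,1]$ for which $\tau$ is FSD inefficient under $(1-t)P+tQ$, for some distribution $Q$ on $\Omega=[-1,2]^N$. Let $\beta_1$ be its supremum over $P\in\mathcal P_\kappa$, and define $\beta_2$ in the same way for SSD. Thus $\beta_1$ and $\beta_2$ refer to the market most favorable to $\tau$. Our main result is

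$$(20N)^{-4}\exp\Big(-\frac{32D}{\kappa^2}\Big)\le\beta_2\le\beta_1\le32\kappa k^2\exp\Big(-\frac{\pi^2D}{24\kappa^2}\Big).\tag{3}$$

The upper bound always holds. The lower bound holds for $\kappa\ge8$ and every $\tau$ in the relative interior of $\Lambda$.

Section 2 proves (3) and identifies the exact constant for small weights. Section 3 treats efficiency testing and discrete distributions. All results concern the exact classification of $\tau$; the dominating portfolios are close to $\tau$ and their advantage is small.

Several earlier ideas are related to the proofs. Trades with zero conditional mean given the portfolio return underlie the separation theory of Ross (1978), which describes special distributions. We find approximate trades of this kind throughout $\mathcal P_\kappa$. That smoothing and a counting argument give exponential instability is known in inverse problems, see Mandache (2001). Pomatto et al. (2020) showed that added independent noise can turn an advantage in the mean into first order dominance.

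*Example 1* (Factor markets) Let $\varrho_n=f_n(Z)+\sigma_n(Z)\xi_n\in[0,1]$, where $Z,\xi_1,\dots,\xi_N$ are independent, the densities of the $\xi_n$ are at most 1, and $\sigma_n\ge1/\kappa$. Then $P\in\mathcal P_\kappa$.

If $\Lambda=\Lambda_0$ and $\tau$ has $N$ equal weights, then $D=(N-1)^2/N$. Alternatively, divide the assets into $k+1$ equally weighted funds of the same size, and let $\Lambda$ be the convex hull of the funds. The same $\tau$ now has $D=k^2/N$.

## 2 Contamination bounds for efficiency

For $v\in L$ with $\|v\|_1=1$ and small $h>0$, write

$$Y=\varrho'\tau,\quad X=\varrho'v,\quad Y_h=Y+hX,\quad \Delta_h(y)=P(Y_h\le y)-P(Y\le y).$$

If $P\in\mathcal P_\kappa$, then $Y$ and $Y_h$ have densities, so $\Delta_h$ is continuous and vanishes outside $(0,1)$. The density of $X$ is at most $\kappa N$. To see this, condition on $Z$ and on all returns except one with $|v_n|\ge1/N$.

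We put $\tau_{\max}=\max_n\tau_n$ and $\operatorname{sinc}x=(\sin x)/x$. Total variation distance means $\sup_A|P(A)-\bar P(A)|$.

### 2.1 Upper bound

We first construct a trade that has almost no first order effect on the distribution of the portfolio return.

**Lemma 1** *Let $\xi\in[0,1]$ have a density bounded by $\kappa$ and characteristic function $\phi$. For real $x$ and $0<a\le T$,*

$$|\phi(x)|\le\exp\Big(-\frac{\min\{x^2,\pi^2\}}{24\kappa^2}\Big),\qquad\sum_{j\in\mathbb Z}|\phi(2\pi ja/T)|^2\le\frac{\kappa T}{a}.\tag{4}$$

*Proof* Let $x>0$ and $\alpha=\min\{x,\pi\}/(2\kappa)$. The density of $x\xi$ modulo $2\pi$ is at most $\kappa\lceil x/(2\pi)\rceil/x\le1/(2\alpha)$. Under this restriction, the mean of a shifted cosine is largest for the uniform distribution on an arc of length $2\alpha$ centered at its maximum. Hence $|\phi(x)|\le\operatorname{sinc}\alpha\le e^{-\alpha^2/6}$.

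The second inequality follows from Parseval's identity on $[0,T]$, because the density of $a\xi$ is at most $\kappa/a$. □

**Lemma 2** *Let $P\in\mathcal P_\kappa$, $D\ge3$, $q=2\lfloor k/2\rfloor$ and $T>\tau_{\max}$. There is $v\in L$ with $\|v\|_1=1$ and $EX=0$ such that, for both $v$ and $-v$,*

$$\limsup_{h\downarrow0}\frac1h\sup_y\Big|\sum_{m\in\mathbb Z}\Delta_h(y+mT)\Big|\le e^{\pi^2/8}\kappa k^2\exp\Big(-\frac{\pi^2D_{q/T}(\tau)}{24\kappa^2}\Big).\tag{5}$$

*Proof* Let $\tau_{(3)}$ be the third largest weight. The two largest weights contribute at most 2 to $D$, and the others at most $k^2\tau_{(3)}$. Hence $\tau_{(3)}\ge k^{-2}$.

Put $\theta_j=2\pi j/T$ and $c_j(s)=E[Xe^{i\theta_jY_s}]$. The conditions $c_j(0)=0$ for $|j|<q/2$ amount to $q-1<k$ real linear equations in $v\in L$. Take a solution with $\|v\|_1=1$. The equation with $j=0$ says $EX=0$.

By Fubini's theorem,

$$\int_{\mathbb R}\Delta_h(y)e^{i\theta_jy}dy=-E\int_Y^{Y_h}e^{i\theta_jy}dy=-\int_0^hc_j(s)\,ds.$$

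After division by $T$, these are the Fourier coefficients of the continuous periodic function in (5). Its supremum norm is therefore at most $T^{-1}\int_0^h\sum_j|c_j(s)|\,ds$. The finitely many terms with $|j|<q/2$ tend to zero as $s\to0$.

For the other terms, let $\lambda=\tau+sv$, with $s$ so small that $\lambda\in\Lambda$, $\lambda_{\max}<T$ and $\lambda_{(3)}>0$. Let $\phi_l$ be the characteristic function of $\varrho_l$ given $Z$. Conditional independence and $|\varrho_n|\le1$ give

$$|c_j(s)|\le\sum_n|v_n|\,E\prod_{l\ne n}|\phi_l(\theta_j\lambda_l)|.$$

For each $n$, choose two indices other than $n$ among those of the three largest weights of $\lambda$. By (4) and the Cauchy–Schwarz inequality, the product of these two factors has sum over $j$ at most $\kappa T/\lambda_{(3)}$.

For $|j|\ge q/2$, apply the first inequality of (4) to the remaining factors. Their product is at most $\exp(-\pi^2(D_{q/T}(\lambda)-3)/(24\kappa^2))$. Thus

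$$\frac1T\sum_{|j|\ge q/2}|c_j(s)|\le\frac{e^{\pi^2/8}\kappa}{\lambda_{(3)}}\exp\Big(-\frac{\pi^2D_{q/T}(\lambda)}{24\kappa^2}\Big).$$

Letting $s\to0$ gives (5). The same argument applies to $-v$. □

Call $z\in\mathbb R^N$ a *crash scenario* if $z'\tau<\operatorname{ess\,inf}Y$, and let $\delta_z$ be the point mass at $z$. Define

$$\Gamma=8\kappa k^2\exp\Big(-\frac{\pi^2D}{24\kappa^2}\Big).$$

**Theorem 1** *Let $P\in\mathcal P_\kappa$ and $\Gamma<1$.*

(a) *There is a distribution $Q$ on $\Omega$ such that $\tau$ is FSD inefficient under $(1-t)P+tQ$ whenever $4\Gamma\le t\le1$.*

(b) *There is $v\in L$ with $\|v\|_1=1$ such that $\tau$ is SSD inefficient under $(1-t)P+t\delta_z$ for every crash scenario $z$ and every $t\in[0,1]$ with $t|z'v|\ge\Gamma$. Some crash scenario in $\Omega$ has $z'v=1/2$.*

(c) *If $t_0=2\sqrt{\kappa N\Gamma}<1$, then $\tau$ is FSD inefficient under some distribution $\bar P\le P/(1-t_0)$.*

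Part (c) uses no new outcomes: one deletes mass at most $t_0$ from $P$ and normalizes.

*Proof* The assumption $\Gamma<1$ implies $D>5$, so Lemma 2 applies with $T=1$. We have $D_q(\tau)\ge(1-2/k)D\ge D-2$ and $e^{\pi^2/8+\pi^2/12}<8$. Hence, for both $v$ and $-v$ and all small $h>0$,

$$\sup_y|\Delta_h(y)|<h\Gamma.\tag{6}$$

(a) Put $z_n=\frac12\operatorname{sign}v_n$. Let $Q$ be the distribution of $z+U\mathbf 1$, with $U$ uniform on $[-1/2,3/2]$. Under $Q$, the return of $\lambda\in\Lambda$ is $z'\lambda+U$. Passing from $\tau$ to $\tau+hv$ shifts it to the right by $h/2$. Its distribution function increases nowhere, and on $[0,1]$ it decreases by $h/4$.

For the mixture, the change on $[0,1]$ is therefore less than $h\Gamma-th/4\le0$. Elsewhere $\Delta_h=0$, so the change is nonpositive. Thus $\tau+hv$ dominates $\tau$.

(b) Choose the sign of $v$ so that $z'v>0$. Let $y_0=\operatorname{ess\,inf}Y$, and take $h$ so small that $z'(\tau+hv)\le y_0-h$. Under the mixture, passing to $\tau+hv$ changes the expected shortfall below $y$ by

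$$(1-t)\int_{-\infty}^y\Delta_h(x)\,dx+t\big[(y-z'\tau-hz'v)^+-(y-z'\tau)^+\big].$$

For $y\le y_0-h$, the integral vanishes and the bracket is nonpositive. For $y>y_0-h$, the expression is less than $h\Gamma-thz'v\le0$. This is second order dominance.

For the last assertion, take $z_n=-1$ when $v_n<0$ and $z_n=0$ otherwise. Then $z'v=1/2$, since $\mathbf 1'v=0$. Also $z'\tau<0$, since $v_n\ne0$ implies $\tau_n>0$.

(c) Fix $h$ satisfying (6) and put $a=h\Gamma$. Consider the random interval $I=[Y_h,Y)$, which is empty when $X\ge0$. For a measurable function $\zeta:[0,1]^N\to[0,1]$ vanishing on $\{X\ge0\}$, let

$$C_\zeta(y)=E[\zeta\,1_{\{y\in I\}}].$$

Call $\zeta$ feasible if $C_\zeta(y)\ge\min\{a,P(y\in I)\}$ for all $y$. The feasible set contains $1_{\{X<0\}}$ and is weak\* compact in $L^\infty(P)$. Choose a feasible $\zeta$ minimizing $E\zeta$.

We claim that $C_\zeta\le2a$. Suppose that $C_\zeta(y_1)>2a$, and let $d\nu=\zeta1_{\{y_1\in I\}}dP$. As $Y_h$ and $Y$ have densities, there are $b_1,b_2$ with $\nu(Y_h\le b_1)=\nu(Y\ge b_2)=a$. Set $\zeta$ to zero on

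$$\{y_1\in I,\ Y_h>b_1,\ Y<b_2\}.$$

This lowers $E\zeta$ and changes $C_\zeta(y)$ only for $b_1<y<b_2$. If $b_1<y\le y_1$, the untouched outcomes with $y_1\in I$ and $Y_h\le b_1$ still contribute $a$ to $C_\zeta(y)$. If $y_1<y<b_2$, those with $y_1\in I$ and $Y\ge b_2$ do so. Feasibility is preserved, which contradicts minimality.

Integrating $C_\zeta\le2a$ over $[0,1]$ gives $E[\zeta|X|]\le2\Gamma$. Since $\zeta$ is supported on $\{X<0\}$ and $X$ has density at most $\kappa N$, we also have $E[\zeta|X|]\ge(E\zeta)^2/(2\kappa N)$. Hence $E\zeta\le t_0$.

Define $d\bar P=(1-\zeta)dP/(1-E\zeta)$. Under $\bar P$, the difference of the distribution functions of $Y_h$ and $Y$ is a positive multiple of $\Delta_h-C_\zeta$. Now $\Delta_h(y)=P(y\in I)-P(Y\le y<Y_h)$, so feasibility yields

$$\Delta_h(y)-C_\zeta(y)\le\max\{\Delta_h(y)-a,\,-P(Y\le y<Y_h)\}\le0.$$

The first term of the maximum is always negative. The second is negative for some $y$, because $X$ has mean zero and a density. Thus $\tau+hv$ dominates $\tau$ under $\bar P$. □

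#### 2.1.1 Comment

The crash scenario in (b) need not be chosen by an adversary. Suppose it is random, with conditionally independent components whose densities are at most $\kappa$. Then $z'v$ has density at most $\kappa N$, so the condition $t|z'v|\ge\Gamma$ fails with probability at most $2\kappa N\Gamma/t$. For comparison, the sufficient condition for directional efficiency in Theorem 6 of Dupačová and Kopa (2012) forces $z'v=0$ for all $v\in L$.

Part (a) also limits diversification. If $\tau$ remains FSD efficient under all contaminations of size $t>0$ supported on $\Omega$, then

$$D\le\frac{24\kappa^2}{\pi^2}\log\frac{32\kappa k^2}{t}.$$

For $\Lambda=\Lambda_0$ and fixed $\kappa$, such a portfolio can be equally divided among only $O(1+\log(1/t))$ assets.

### 2.2 Lower bound

Assume now that $\tau$ lies in the relative interior of $\Lambda$, so that $\Lambda\subset\tau+L$. We construct a market in which every small perturbation can be offset by changing the utility function.

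**Lemma 3** *Let $\ell,w,\delta,\chi>0$ satisfy*

$$\ell+w+8\delta+\tau_{\max}w^2/5\le1.\tag{7}$$

*Suppose that for each $j=1,\dots,\lceil k/2\rceil$ there are independent symmetric variables $\xi_{j1},\dots,\xi_{jN}\in[-w/2,w/2]$, with densities at most $\kappa$, such that*

$$\prod_nE\cos(2\pi j\tau_n\xi_{jn}/\ell)\ge\chi.$$

*Then there is $P\in\mathcal P_\kappa$ such that $\tau$ is SSD efficient under every distribution on $\Omega$ within total variation distance $\gamma=\ell\delta\chi/(1000N^4)$ of $P$.*

*Proof* Let $e_1,\dots,e_k$ be an orthonormal basis of $L$, and put $\tilde e_a=e_a-(\tau'e_a)\mathbf 1$. Let $\theta_a=2\pi\lceil a/2\rceil/\ell$. Define $\psi_a(y)=\cos\theta_ay$ for odd $a$ and $\psi_a(y)=\sin\theta_ay$ for even $a$.

Take $A$ uniform on $\{1,\dots,k\}$. Given $A=a$, let $\xi$ have the distribution prescribed for $j=\lceil a/2\rceil$. Let $U$ be independent of $(A,\xi)$ and uniform on $[(1-\ell)/2,(1+\ell)/2]$. Set

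$$\varrho=U\mathbf 1+\varrho^0+b,\qquad\varrho^0=\delta\psi_A(U)\tilde e_A+\xi,\tag{8}$$

where $b=\frac25(d-(\tau'd)\mathbf 1)$ and $d=E[(U+\tau'\xi)\varrho^0]$.

Each $d_n$ is the sum of a number in $[-2\delta,2\delta]$ and of $\tau_nE\xi_n^2\in[0,\tau_{\max}w^2/4]$. Hence $|b_n|\le2\delta+\tau_{\max}w^2/10$, and (7) gives $\varrho\in[0,1]^N$. With $Z=(A,U)$, the distribution $P$ of $\varrho$ belongs to $\mathcal P_\kappa$. Moreover, $Y=U+\tau'\xi$.

For $a,c=1,\dots,k$, define

$$g_c=E[(e_c'\varrho)(3-Y)],\qquad B_{ca}=E[(e_c'\varrho)\psi_a(Y)].$$

Since $E\varrho^0=0$, $EY=1/2$ and $e_c'\mathbf 1=0$, we get $g_c=\frac52e_c'b-e_c'd=0$.

To compute $B$, note that $e_c'\varrho=\delta\psi_c(U)1_{\{A=c\}}+e_c'(\xi+b)$. The last term contributes nothing, because $E[\psi_a(Y)\mid A,\xi]=0$. Symmetry of $\xi$ gives

$$E[\psi_a(Y)\mid A,U]=\psi_a(U)\,E[\cos(\theta_a\tau'\xi)\mid A].$$

By orthogonality of the $\psi_a(U)$, the matrix $B$ is diagonal, with diagonal entries at least $\mu=\delta\chi/(2k)$.

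Let $\bar P$ on $\Omega$ be within distance $\gamma$ of $P$, and mark expectations under $\bar P$ by bars. On $\Omega$ we have $|e_c'\varrho|\le2\sqrt N$ and $Y\in[-1,2]$. Therefore

$$|\bar B_{ca}-B_{ca}|\le4\gamma\sqrt N,\qquad|\bar g_c|\le16\gamma\sqrt N.\tag{9}$$

As $4k\gamma\sqrt N\le\mu/2$, the system $\bar B\alpha=-\bar g$ has a solution with

$$\|\alpha\|_\infty\le\frac{32\gamma\sqrt N}{\mu}\le\frac{\ell}{4\pi k^2}.$$

Define $u$ on $[-1,2]$ by $u'(y)=3-y+\sum_a\alpha_a\psi_a(y)$. Since $\theta_a\le2\pi k/\ell$, we have $u'\ge1/2$ and $u''\le-1/2$. By the choice of $\alpha$, $\bar E[u'(Y)\varrho'v]=0$ for all $v\in L$. Hence $\tau$ maximizes the concave function $\bar Eu(\varrho'\lambda)$ over $\Lambda$.

Finally, for $x\in[-1,2]$,

$$u(x)=u(2)-u'(2)(2-x)+\int_{-1}^2u''(y)(y-x)^+dy.$$

A portfolio dominating $\tau$ at the second order would thus have strictly greater expected utility. So no such portfolio exists. □

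**Theorem 2** *Let $\tau$ lie in the relative interior of $\Lambda$.*

(a) *For $\kappa\ge8$, the bounds (3) hold.*

(b) *Fix $\kappa>1$. Along any sequence of problems with $k\tau_{\max}\to0$ and $D/\log N\to\infty$,*

$$\log\frac1{\beta_j}=\Big(\frac{\pi^2}{24(\kappa-1)^2}+o(1)\Big)k^2\sum_n\tau_n^2,\qquad j=1,2.$$

*Proof* (a) Clearly $\beta_2\le\beta_1\le1$, and Theorem 1(a) gives the upper bound for every $\kappa>1$.

For the lower bound take $\ell=1/4$, $w=1/2$ and $\delta=1/40$, which satisfy (7). Fix $j,n$ and put $x=2\pi j\tau_n/\ell\le8\pi k\tau_n$.

If $x<8\pi$, let $\xi_{jn}$ be uniform on $[-1/(2\kappa),1/(2\kappa)]$. Then $E\cos(x\xi_{jn})=\operatorname{sinc}(x/(2\kappa))$.

If $x\ge8\pi$, put $m=\lfloor x/(4\pi)\rfloor$ and $\alpha=x/(2m\kappa)\le4\pi/\kappa$. The set

$$\{s:\ |s|\le\pi m/x,\ \cos xs\ge\cos\alpha\}$$

is symmetric, lies in $[-1/4,1/4]$ and has measure $1/\kappa$. Let $\xi_{jn}$ be uniform on it. Then $E\cos(x\xi_{jn})=\operatorname{sinc}\alpha$.

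In both cases the expectation is at least $\operatorname{sinc}(4\pi\min\{1,k\tau_n\}/\kappa)$. Since $\operatorname{sinc}s\ge e^{-s^2/5}$ on $[0,\pi/2]$ and $16\pi^2/5<32$, Lemma 3 applies with $\chi=e^{-32D/\kappa^2}$. It gives $\gamma=(20N)^{-4}\chi$.

(b) Put $H=\sum_n\tau_n^2$. Eventually $D=k^2H$, and $k\ge D\to\infty$. Apply Lemma 3 with uniform variables $\xi_{jn}$ on $[-w/2,w/2]$ and

$$w=\frac1\kappa,\quad\delta=\frac1N,\quad\ell=1-\frac1\kappa-\frac8N-\frac{\tau_{\max}}5,\quad\chi=\prod_n\operatorname{sinc}\frac{\pi\lceil k/2\rceil\tau_n}{\kappa\ell}.$$

The arguments of sinc tend to zero uniformly, and $\kappa\ell\to\kappa-1$. It follows that

$$\log(1/\beta_2)\le(1+o(1))\frac{\pi^2D}{24(\kappa-1)^2}.$$

For the opposite inequality we shorten the period in Lemma 2. The density bound implies $E(Y\mid Z)\in[1/(2\kappa),1-1/(2\kappa)]$. Fix $0<\eta<1/(2\kappa)$ and let

$$I_0=\Big[\frac1{2\kappa}-\eta,\ 1-\frac1{2\kappa}+\eta\Big).$$

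Take $v$ from Lemma 2 with $T=1-1/\kappa+2\eta$, the length of $I_0$.

We have $|\Delta_h(y)|\le P(|Y-y|\le h)$. Let $y\notin I_0$, number the assets so that $\tau_1=\tau_{\max}$, and suppose $\tau_1+h\le\eta/2$. The event $|Y-y|\le h$ then implies

$$\Big|\sum_{n\ge2}\tau_n\big(\varrho_n-E(\varrho_n\mid Z)\big)\Big|\ge\eta/2.$$

By Hoeffding's inequality, this has probability at most $2e^{-\eta^2/(2H)}$. Given $Z,\varrho_2,\dots,\varrho_N$, the event $|Y-y|\le h$ has probability at most $2h\kappa N$. Hence

$$|\Delta_h(y)|\le4h\kappa Ne^{-\eta^2/(2H)},\qquad y\notin I_0.$$

For $y\in I_0$, the sum in (5) consists of $\Delta_h(y)$ and at most $1+1/T$ other nonzero terms, all at points outside $I_0$. Thus (6) holds with $\Gamma$ replaced by

$$N^{O(1)}\Big[\exp\Big(-\frac{\pi^2q^2H}{24\kappa^2T^2}\Big)+\exp\Big(-\frac{\eta^2}{2H}\Big)\Big].$$

The second term is negligible, because $1/H=D/(kH)^2$ and $kH\le k\tau_{\max}\to0$. The proof of Theorem 1(a) uses only (6). Therefore

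$$\log(1/\beta_1)\ge(1-o(1))\frac{\pi^2D}{24(\kappa-1+2\kappa\eta)^2}.$$

Let $\eta\downarrow0$ and use $\beta_2\le\beta_1$. □

### 2.3 Illustrative examples

*Example 2* (Equal weights) Let $\Lambda=\Lambda_0$ and $\tau=\mathbf 1/N$, and fix $\kappa\ge2$. Use Theorem 1 and the parameters chosen in the proof of Theorem 2(b). All limit points of $N^{-1}\log(1/\beta_j)$ then lie between

$$\frac{\pi^2}{24\kappa^2}\qquad\text{and}\qquad-\log\operatorname{sinc}\frac{\pi}{2(\kappa-1)}.$$

For $\kappa=8$ they lie between $0.0064$ and $0.0085$. The ratio of the two bounds tends to 1 as $\kappa\to\infty$.

*Example 3* (Funds) Consider the $k+1$ funds of Example 1, with fixed $\kappa\ge8$. If $k=O(\sqrt{N\log N})$, then in some market efficiency survives all contaminations of size $N^{-O(1)}$. If $k/\sqrt{N\log N}\to\infty$, the breakdown point falls faster than every power of $N$, uniformly over $\mathcal P_\kappa$.

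## 3 Limits of portfolio efficiency testing

### 3.1 Number of observations

Statistical tests such as that of Linton et al. (2014) take efficiency as the null hypothesis. We ask instead when the data can establish efficiency. A *test* uses $S\ge1$ independent observations of $\varrho$ and may declare $\tau$ efficient.

**Corollary 1** (a) *Suppose that a test declares efficiency with probability at most $1/3$ under every distribution on $[0,1]^N$ for which $\tau$ is FSD inefficient. If it declares efficiency with probability at least $2/3$ under some $P\in\mathcal P_\kappa$, then*

$$S\ge\frac1{6\sqrt{\kappa N\Gamma}}.$$

(b) *Let $\kappa\ge8$ and let $\tau$ lie in the relative interior of $\Lambda$. There are $P\in\mathcal P_\kappa$ and a test with $S=O(N^8e^{64D/\kappa^2}\log N)$ that declares efficiency with probability at least $2/3$ under $P$. It does so with probability at most $1/3$ under every distribution on $\Omega$ for which $\tau$ is SSD inefficient.*

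*Proof* (a) The claim is trivial unless $t_0=2\sqrt{\kappa N\Gamma}<1$. In that case, Theorem 1(c) gives $\bar P$ within total variation distance $t_0$ of $P$. The distributions of the two samples are within distance $St_0$, so $St_0\ge1/3$.

(b) Take $P$ and $\gamma$ from the proof of Theorem 2(a). Declare efficiency when the sample versions of all $B_{ca}$ and $g_c$ are within $2\gamma\sqrt N$ of their values under $P$.

The proof of Lemma 3 derives efficiency from (9) alone. If $\tau$ is SSD inefficient, one of these expectations must therefore differ from its value under $P$ by more than $4\gamma\sqrt N$. The integrands are bounded by $8\sqrt N$. By Hoeffding's inequality, both error probabilities are at most $2k(k+1)e^{-S\gamma^2/32}$. □

### 3.2 Resistance with respect to scenario probabilities

Let $P$ now be any discrete distribution, with scenarios $r^1,\dots,r^S$ and probabilities $p_s>0$. The scenarios are the rows of a matrix $R$. We assume only that there are no redundant trades, that is, $Rv\ne0$ for all nonzero $v\in L$.

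For $K\ge1$, consider the positive probability vectors $\bar p$ with

$$\max_s\frac{\bar p_s}{p_s}\le K\min_s\frac{\bar p_s}{p_s}.\tag{10}$$

**Definition 2** Portfolio $\tau$ is *$M$-optimal* for $\bar p$ if it maximizes $\sum_s\bar p_su(r^s\lambda)$ over $\Lambda$ for some differentiable concave $u$ with $1\le u'(r^s\tau)\le M$ for all $s$.

We need an alternation lemma of the type due to Fan (1952). Its linear counterpart is the zigzag theorem in Chalendar et al. (2009); see also Lefèvre (2017) for related estimates of partial sums. We derive it from the Borsuk–Ulam theorem: every continuous odd map from the unit sphere of $\mathbb R^k$ to $\mathbb R^{k-1}$ has a zero.

**Lemma 4** *Let $\Phi$ be a continuous odd map from the unit sphere of $\mathbb R^k$ to $\mathbb R^S$, and let $c>0$. Suppose that each $\Phi(v)$ has a component above $c$ and a component below $-c$. Then some $\Phi(v)$ has $k+1$ components which, in the order of their indices, alternate in sign and exceed $c$ in absolute value.*

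*Proof* For $k=1$ this is the assumption. For $m=2,\dots,k$ put

$$A_m(v)=\max_{j_1<\dots<j_m}\ \min_{1\le l\le m}\big((-1)^{l-1}\Phi_{j_l}(v)-c\big)^+,$$

with $A_m=0$ if $m>S$. By the Borsuk–Ulam theorem, some $v$ satisfies $A_m(v)=A_m(-v)$ for all these $m$.

Let $m\ge2$ be the greatest length of an alternating sequence of the stated kind in $\Phi(v)$. If $m\le k$, then $A_m(v)=A_m(-v)>0$. So there are two such sequences of length $m$ that begin with opposite signs. Prefixing the earlier of their first indices to the other sequence gives length $m+1$, a contradiction. □

**Theorem 3** *If there are no redundant trades and $\tau$ is $M$-optimal for every $\bar p$ satisfying (10), then*

$$M\ge K^{2\lceil k/2\rceil}.$$

*For every even $N$ and every $K\ge1$, equality is attained with $\Lambda=\Lambda_0$ and $k=N-1$.*

The utility function is allowed to depend on $\bar p$.

*Proof* The inequality is trivial for $K=1$, so let $K>1$. Order the scenarios so that $r^1\tau\le\dots\le r^S\tau$. For a unit vector $v\in L$ and $j=0,\dots,S$, define

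$$a_j(v)=M\sum_{s\le j}p_s(r^sv)^++\sum_{s>j}p_s(r^sv)^+.$$

This sequence is nondecreasing in $j$, and $a_S(v)=Ma_0(v)$.

Choose $\bar p_s$ proportional to $Kp_s$ when $r^sv>0$ and to $p_s$ otherwise. Let $u$ be a corresponding utility function and put $m_s=u'(r^s\tau)/u'(r^S\tau)$. Optimality gives

$$\sum_s\bar p_sm_s\,r^sv=0.$$

Since $Rv\ne0$, it has components of both signs. Thus all $a_j(\pm v)$ are positive.

We have $M\ge m_1\ge\dots\ge m_S=1$. Hence $m$ is a convex combination of the vectors whose first $j$ components equal $M$ and whose other components equal 1, for $0\le j<S$. It follows that a convex combination of the numbers $Ka_j(v)-a_j(-v)$, $j<S$, is zero. Put

$$\Phi_j(v)=\log a_j(v)-\log a_j(-v).$$

Then $\Phi_j(v)\le-\log K$ for some $j<S$. The same argument for $-v$ gives an index $j<S$ with $\Phi_j(v)\ge\log K$. Moreover $\Phi_S=\Phi_0$, and monotonicity of $a_j$ gives

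$$\sum_{j=1}^S|\Phi_j(v)-\Phi_{j-1}(v)|\le2\log M.\tag{11}$$

Apply Lemma 4 to $(\Phi_0,\dots,\Phi_{S-1})$ with $0<c<\log K$. Keep the first $2\lceil k/2\rceil\le k+1$ terms of the alternating sequence. Their number is even, so they also alternate around the cycle obtained by identifying $S$ with 0. The left side of (11) is thus at least $4c\lceil k/2\rceil$. Letting $c\uparrow\log K$ proves the inequality.

For equality take $S=N$, $p_s=1/N$, $\tau=\mathbf 1/N$ and

$$r_n^s=s+K^s\big(1_{\{n=s\}}-1/N\big).$$

Then $r^s\tau=s$, and $r^sv=K^sv_s$ for $v\in L$, so no trade is redundant. Given $\bar p$ satisfying (10), put $m_s=K^{-s}/\bar p_s$. This sequence is nonincreasing, $m_1/m_N\le K^N$, and

$$\sum_s\bar p_sm_s\,r^sv=\sum_sv_s=0,\qquad v\in L.$$

Choose a continuous nonincreasing $u'$ with $u'(s)=m_s/m_N$. It shows that $\tau$ is $K^N$-optimal. For even $N$ we have $2\lceil k/2\rceil=N$. □

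#### 3.2.1 Comment

Dupačová and Kopa (2012) use the neighborhood $\max_s|\bar p_s-p_s|\le\epsilon$. It contains the set (10) for $K=1+\epsilon/\max_sp_s$, because (10) implies $1/K\le\bar p_s/p_s\le K$. Hence $M$-optimality throughout their neighborhood requires

$$\epsilon\le(M^{1/k}-1)\max_sp_s.$$

For instance, let $\Lambda=\Lambda_0$, let $\tau$ hold 49 nonredundant assets, and take equiprobable scenarios and $M=10$. Then $\epsilon<0.05/S$, whatever the data. The example in the proof shows that a restriction on marginal utility is necessary for such a bound.

## 4 Conclusions

In markets with bounded returns and conditionally independent idiosyncratic risks of bounded density, the breakdown point of efficiency is exponentially small in the index $D$ of (2), up to a polynomial factor. This is true even for first order dominance, so no choice of risk constraints in (1) restores optimality after the perturbation. For portfolios in the relative interior of the feasible set, Theorem 2 gives the order of the exponent when $\kappa\ge8$, and its exact constant when the weights are $o(1/k)$ and $D/\log N\to\infty$. For discrete data without redundant trades, resistance to a fixed relative change of probabilities requires a range of marginal utility that is exponential in $k$.

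These results suggest that stress tests of widely diversified portfolios should measure the degree of inefficiency, since the exact classification changes under very small perturbations. The exact exponent for equal weights, $\Lambda=\Lambda_0$ and fixed $\kappa$ remains open; Example 2 gives bounds for it.
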